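# FROM SAFE PLANS TO SAFE EXECUTION: THE NOISE TOLERANCE OF DOOB-CONDITIONED REPLANNING IN GAUSSIAN CONTROL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A safe generative planner aims to sample demonstrations conditioned on avoiding an obstacle. A robot, however, executes one command of each plan, is disturbed, and plans again. Safety of every plan therefore does not imply safety of the robot. We determine when it does, assuming exact conditional sampling, Gaussian command variability and Gaussian disturbances.

Consider a velocity-controlled robot among uniformly smooth obstacles, with demonstrations from any mixture of bounded feedback policies. Its collision probability vanishes with the control period $\Delta$, from every start, if and only if the disturbance variance is at most the demonstrators' own command variance along every obstacle normal. Strictly below this threshold, the probability of a collision by time $T$ is $O((1+T)\Delta^{\beta/2})$ for an explicit $\beta>0$. The exponent is sharp when the two covariances are proportional. Combining $m$ plans multiplies the tolerated variance by $m$.

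We prove two further results for driftless, disturbance-free demonstrations beside a flat wall. Under velocity control, projecting plans onto the safe set tolerates no disturbance at all. Under acceleration control, conditioning tolerates every finite disturbance variance.

## 1 INTRODUCTION

Diffusion planners generate trajectories from a model of demonstrated behavior (Janner et al., 2022). New obstacles can be imposed by projecting samples onto the feasible set (Christopher et al., 2024), or by conditioning on that set through Doob's $h$-transform (Guo et al., 2026). ANCHOR (Anonymous, 2026) argues that conditioning is the better target, approximates it without retraining, and proves that the resulting plans avoid a half-space almost surely.

These guarantees concern the plan. On two locomotion tasks, ANCHOR reports 100% planned safety but only 39% and 60% executed safety, and leaves this gap open. General guarantees of near-certain success for conditioned policies require almost deterministic transitions (Brandfonbrener et al., 2022), so they say nothing when every step is disturbed. We ask: *how much execution noise can a robot tolerate when it replans from the safety-conditioned distribution, and does this distribution protect it better than mere feasibility?*

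The answer lies in the first command of the plan. Conditioning on a safe future biases this command away from the obstacle, by an amount inversely proportional to the clearance. The bias is much smaller than the randomness of one command, but it accumulates under replanning and competes with the noise at every distance. We compute it accurately enough to decide the competition, including the critical case.

We prove the following.

i) For velocity control, Gaussian noise and uniformly smooth obstacles, we find the exact noise threshold and an explicit collision rate (Theorem 1). The prior may be multimodal, and the deployment noise may differ from the noise in the data.

ii) A rule that combines $m$ plans raises this threshold by a factor $m$, without retraining.

iii) For a random-walk prior beside a wall, the threshold of projection is zero (Theorem 2). Two planners whose plans are all feasible thus have different executed safety.

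iv) For an integrated random-walk prior beside a wall, the threshold of conditioning is infinite (Theorem 3).

The results on conditioning concern the exact conditional law, which guidance methods approximate. We do not analyze ANCHOR's approximation error.

## 2 BACKGROUND

**Obstacle geometry.** Let $\Omega\subset\mathbb R^d$ be the open free space. Let $s$ be the signed distance to $\partial\Omega$, positive in $\Omega$.

**(A1)** The boundary is nonempty and $C^2$. Every boundary point is touched by a ball of radius $2r_0$ in $\Omega$ and by one in its complement.

Then $s$ is $C^2$ with bounded Hessian on $\{|s|\le r_0\}$. There, $\nu=\nabla s$ is the normal at the nearest boundary point. Obstacles need not be convex, bounded or connected.

**Safety-conditioned plans.** Fix a control period $\Delta$ and a lookahead time $L>0$, and let $H=\lfloor L/\Delta\rfloor$. A demonstration from $X_0=x$ follows

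$$X_{j+1}=X_j+\Delta\, b_j(X_j)+\sqrt\Delta\,(a_j+w_j),\qquad 0\le j<H. \tag{1}$$

The commanded velocity is $b_j(X_j)+a_j/\sqrt\Delta$, and $w_j$ is the disturbance present in the data.

**(A2)** The variables $a_j\sim\mathcal N(0,A)$ and $w_j\sim\mathcal N(0,W)$ are all independent, with $A\succ0$ and $W\succeq0$. The policy $b=(b_j)$ is drawn, independently of them, from an arbitrary mixture of measurable policies with $|b_j|\le B$.

The mixture can describe any number of routes. A *conditioned plan* is a sample of (1) given $X_1,\dots,X_H\in\Omega$.

**Receding-horizon execution.** At step $n$, the robot draws $m$ independent conditioned plans from its position $x_n$. The mixture may depend on the history $\mathcal F_n$. Writing $a_0^{(n,i)}$ for the variable $a_0$ of the $i$-th plan, it moves to

$$x_{n+1}=x_n+\Delta\, e_n+\sqrt\Delta\,\big(a_0^{(n,1)}+\dots+a_0^{(n,m)}+\zeta_n\big). \tag{2}$$

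**(A3)** The disturbance $\zeta_n\sim\mathcal N(0,N)$, with $N\succ0$, is independent of $\mathcal F_n$ and of the plans. The vector $e_n$ is $\mathcal F_{n+1}$-measurable and $|e_n|\le B$.

The usual protocol executes the first command of one plan, so that $m=1$ and $e_n=b_0(x_n)$. A general $e_n$ also covers bounded model errors. The planner does not know $N$. We write $\mathrm{Col}_T$ for the event that $x_n\notin\Omega$ for some $n\le T/\Delta$.

## 3 METHOD

We first express the bias of a conditioned command through the signed distance. We then compare it with the executed noise and state the safety guarantee.

### 3.1 The first command of a conditioned plan

**Proposition 1.** *Assume (A1) and (A2), and choose coordinates with $A+W=I$. For small $\Delta$, each moment of $a_0$ in a conditioned plan is bounded uniformly in $\Delta$, the starting point $x\in\Omega$ and the mixture. Put $k=s(x)/\sqrt\Delta$. There are $C,r_1>0$, depending only on $\Omega,B,L$, such that for $k\ge2$ and $s(x)\le r_1$,*

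$$\Big|\mathbb E a_0-\frac{A\nu(x)}k\Big|\le \frac Ck\big(k^{-1/2}+s(x)^{1/2}\big),\qquad \|\mathbb E a_0a_0^\top-A\|\le \frac Ck. \tag{3}$$

Near an obstacle, conditioning thus adds the mean velocity $A\nabla\log s$ to leading order. The routes, the curvature and the lookahead enter only the error term. The relative error is summable over dyadic distances, which allows us to obtain rates up to constant factors.

### 3.2 Repulsion against noise

Along the normal, the executed repulsion is proportional to $m\nu^\top A\nu$, and the executed variance is $\nu^\top(mA+N)\nu$. For $x\in\partial\Omega$ and $\nu=\nu(x)$, define

$$\beta(x)=\frac{\nu^\top(mA-N)\nu}{\nu^\top(mA+N)\nu},\qquad \beta_*=\inf_{\partial\Omega}\beta .$$

The clearance behaves like a Bessel process of dimension $2+\beta$. Accordingly, set

$$\rho_\beta(\Delta)=\Delta^{\beta/2}\quad(\beta>0),\qquad \rho_0(\Delta)=1/\log(1/\Delta).$$

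### 3.3 Safety guarantee

**Theorem 1.** *Assume (A1)–(A3).*

*(i) Suppose $\beta_*\ge0$. For every $x_0\in\Omega$ there are $C,\Delta_0>0$ such that*

$$\mathbb P(\mathrm{Col}_T)\le C(1+T)\,\rho_{\beta_*}(\Delta)\qquad\text{for all }T>0,\ \Delta\le\Delta_0 .$$

*(ii) Suppose $\beta\equiv\beta_*\ge0$ on $\partial\Omega$. For every $T>0$ and every $x_0\in\Omega$ close enough to $\partial\Omega$, there is $c>0$ with $\mathbb P(\mathrm{Col}_T)\ge c\,\rho_{\beta_*}(\Delta)$ for all small $\Delta$.*

*(iii) Suppose $\beta(x_*)<0$ at some $x_*\in\partial\Omega$. For every $T>0$ and every $x_0\in\Omega$ close enough to $x_*$, we have $\liminf_{\Delta\to0}\mathbb P(\mathrm{Col}_T)>0$.*

*The constants do not depend on the mixtures or on $(e_n)$.*

Collisions therefore vanish from every start exactly when $\nu^\top N\nu\le m\,\nu^\top A\nu$ at all obstacle normals. For example, with $m=1$ and $N=A/3$, the collision probability from a start near the obstacle is of order $\Delta^{1/4}$.

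The threshold does not involve $W$. In this model, robustness comes from the variability of the demonstrators' commands, and disturbances in the training data add none. Any finite noise level is tolerated once $m$ is large enough.

## 4 OTHER PLANNERS AND OTHER DYNAMICS

### 4.1 Feasibility without conditioning

Let $d=1$, $\Omega=(0,\infty)$, $b=0$ and $W=0$. Draw an unconditioned plan and repair it in one of two ways.

- *Clipping* replaces each waypoint by its positive part.
- *Least-effort projection* changes $(a_j)$ by the vector of smallest Euclidean norm that makes all waypoints nonnegative.

The robot executes the first repaired command in (2), with $m=1$.

**Theorem 2.** *For either repair, every $N>0$, every $T>0$ and all sufficiently small $x_0>0$,*

$$\liminf_{\Delta\to0}\mathbb P(\mathrm{Col}_T)>0 .$$

Conditioning tolerates every $N\le A$ on the same problem. Least-effort projection does anticipate the wall, but it produces at most half of the repulsion in (3). That much is already needed to offset the randomness of its own commands.

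### 4.2 Inertia

Now let the robot command its acceleration. Keep the wall $\Omega=(0,\infty)$, and let the demonstrations be

$$V_{j+1}=V_j+\sqrt\Delta\,a_j,\qquad X_{j+1}=X_j+\Delta V_{j+1},$$

with independent $a_j\sim\mathcal N(0,A)$. Plans start from the current position and velocity and are conditioned on $X_1,\dots,X_H>0$. With $e_n,\zeta_n$ as in (A3), the robot executes

$$v_{n+1}=v_n+\Delta e_n+\sqrt\Delta\,(a_0^{(n)}+\zeta_n),\qquad x_{n+1}=x_n+\Delta v_{n+1}. \tag{4}$$

**Theorem 3.** *In (4), for every $A,N,L,T>0$ and every initial state with $x_0>0$,*

$$\lim_{\Delta\to0}\mathbb P(\mathrm{Col}_T)=0 .$$

One plan per step suffices, even if the disturbance is arbitrarily larger than the variability in the data. The reason is an asymmetry of Doob's $h$-function between approach and retreat. Extra noise weakens this asymmetry but never changes its sign.

## 5 CONCLUSION AND FUTURE WORK

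For one plan per step and driftless, disturbance-free demonstrations beside a wall, the tolerated ratio $N/A$ is $0$ for projection under velocity control, $1$ for conditioning under velocity control, and infinite for conditioning under acceleration control. The middle threshold persists for multimodal priors and curved obstacles, with explicit collision rates. Natural next questions concern obstacles with corners, bounded actuators, rates and curved obstacles under inertia, and the repulsion produced by approximate guidance.

## A RELATED WORKS

**Safe generative planning.** Anonymous (2026), Guo et al. (2026) and Giaretta et al. (2026) guarantee constraint satisfaction by generated samples. Pei et al. (2026) propose a method aimed at the gap between sampling and execution. Clark (2021) designs barrier controllers for stochastic systems with a known noise model. In our setting the barrier arises from conditioning, and the planner does not know the deployment noise.

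**Acting by conditioning.** Paster et al. (2022) show that conditioning can credit actions for lucky transitions. Brandfonbrener et al. (2022) bound the resulting loss by $\epsilon(1/\alpha+2)H^2$. Here $\epsilon$ bounds the probability of deviating from a deterministic transition, and $\alpha$ is the probability of the target outcome. Gaussian disturbances have $\epsilon=1$. Štrupl et al. (2025) prove stability near deterministic dynamics, and Russo (2026) shows that success conditioning never lowers the success probability. These results use the same dynamics for data and deployment. In a different imitation problem, Vuorio et al. (2022) observe numerically that a conditional policy works when the expert's randomness outweighs that of the environment.

**Probabilistic tools.** The $1/s$ drift of Brownian motion conditioned to avoid a wall is classical. Denisov and Wachtel (2015a,b) treat random walks in cones and integrated walks. The factor two between Doob's drift and the critical drift parallels the gain margin of optimal control (Anderson and Moore, 1990), given the link between conditioning and control (Kappen, 2005). Our Lyapunov arguments follow Lamperti (1960) and the angular reduction of Khasminskii (2012). Theorem 3 uses the survival asymptotics of Groeneboom et al. (1999). The new ingredients are the uniform one-step estimate (3) and the asymmetry argument in B.6.

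## B THEORY

### B.1 Conventions

A linear change of coordinates preserves (A1), with a new $r_0$, and preserves $\beta$. In B.1–B.4 we therefore assume $A+W=I$.

We measure length in steps. Put $\varepsilon=\sqrt\Delta$, $y=x/\varepsilon$ and $k(y)=s(\varepsilon y)/\varepsilon$, and keep the names $\Omega,b,\nu$. Throughout, $\varepsilon$ is small and the constants $c,C$ do not depend on it. The *drift* of a process is its conditional expected increment. We write

$$\langle t\rangle=\max(t,1),\qquad \omega=k^{-1/4}+(\varepsilon k)^{1/4}.$$

For $|k(y)|\le r_0/(2\varepsilon)$ and every $z$,

$$|k(y+z)-k(y)-\nu(y)\cdot z|\le C\varepsilon|z|^2. \tag{5}$$

For $|z|\le r_0/(2\varepsilon)$ this is Taylor's formula. For larger $z$ it holds because $k$ is 1-Lipschitz.

**Lemma 1.** *Let $t\ge4$, and let $D$ have bounded moments of all orders. Let $f$ be locally Lipschitz and constant on $(-\infty,1]$, with $|f'(u)|\le Cu^{q-1}$ for almost every $u>1$. Suppose that $f$ is $C^3$ on $[t/2,2t]$, with $|f''|\le Ct^{q-2}$ and $|f'''|\le Ct^{q-3}$ there. Then*

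$$\mathbb Ef(t+D)-f(t)=f'(t)\mathbb ED+\tfrac12f''(t)\mathbb ED^2+O(t^{q-3}).$$

*Proof.* On $\{|D|\le t/2\}$ use Taylor's formula. On the complement, all terms are polynomially bounded in $t$ and $|D|$. By Markov's inequality they contribute $O(t^{-p})$ for every $p$. ∎

### B.2 Bounds on Doob's h-function

Fix a policy $b$. For $0\le n\le H$, let $h_n(y)$ be the probability that a demonstration started at $y$ at time $H-n$ lies in $\Omega$ at all times from $H-n$ to $H$. Let $P^j$ denote convolution with the density $g_j$ of $\mathcal N(0,jI)$, and put $U_n=Ph_n$. Then

$$h_n(y)=\mathbf 1_\Omega(y)\,U_{n-1}(y+\varepsilon b_{H-n}(y)).$$

**Lemma 2.** *Uniformly in $b$ and $n\le H$,*

$$h_n\le \frac{C(1+k_+)}{\sqrt{n+1}},\qquad\text{and}\qquad U_n\ge c\min\{\varepsilon(1+k_+),1\}\ \text{ on }\{k\ge-1\}.$$

*Proof.* By (5), while $0<k\le r_0/(2\varepsilon)$, the increments $D$ of $k$ along a demonstration have bounded moments, $|\mathbb ED|\le C\varepsilon$ and $\mathbb ED^2\ge1/2$.

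Let $t_j$ denote either $k+M$ or $k$ along the path. Let $\tau$ be its exit time from $(M,\ell)$, where $t_0\in(M,\ell)$ and $2M\le\ell\le c_1/\varepsilon$. For $M$ large and $c_1$ small, Lemma 1 gives the following before time $\tau$:

- $\langle t\rangle+\langle t\rangle^{1/2}$ has drift at most $C_0\varepsilon$;
- $\langle t\rangle-\langle t\rangle^{1/2}$ has drift at least $-C_0\varepsilon$;
- $\langle t\rangle^2$ has drift at least $1/4$.

Take also $c_1\le1/(32C_0)$, and put $\tau'=\tau\wedge n$. If $t_{\tau'}>2\ell$, then the last increment exceeds both $\ell$ and $t_{\tau'}/2$. Thus

$$\mathbb E[t_{\tau'}^2;\,t_{\tau'}>2\ell]\le C\ell^{-4}\mathbb E\tau'\le\mathbb E\tau'/8. \tag{6}$$

The third drift bound now gives $\mathbb E\tau'\le16\ell\,\mathbb E\langle t_{\tau'}\rangle$. The first gives $\mathbb E\langle t_{\tau'}\rangle\le2t_0+C_0\varepsilon\mathbb E\tau'$. Together they yield

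$$\mathbb E\tau'\le64\ell t_0,\qquad \mathbb E\langle t_{\tau'}\rangle\le4t_0 .$$

*Upper bound.* Take $t=k+M$ and $\ell=c_1\sqrt{n/L}$. The claim is trivial if $\ell\le\max(2M,t_0)$. Otherwise, survival forces $\tau'=n$ or $t_{\tau'}\ge\ell$. Hence $h_n\le64\ell t_0/n+4t_0/\ell$, as required.

*Lower bound.* Take $t=k$ and $\ell=c_1/\varepsilon$. The process $\langle t\rangle-\langle t\rangle^{1/2}+4C_0\varepsilon\langle t\rangle^2$ is a submartingale until $\tau$, and it is at most $2\langle t\rangle$ when $t\le2\ell$. Optional stopping and (6) give

$$t_0/2\le2M+4\ell\,\mathbb P(t_\tau\ge\ell)+C\ell^{-2}.$$

So from $12M\le k<\ell$, the path safely reaches clearance $\ell$ with probability at least $c\varepsilon k$.

From clearance at least $\ell$, it suffices to stay in a ball of radius $\ell$ for $H$ steps. Without drift, this has probability at least $c$, by Brownian scaling. The likelihood ratio of the driftless walk with respect to the demonstration has second moment at most $e^{B^2L}$. By Cauchy–Schwarz, the probability with drift is also bounded below.

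Thus $h_n\ge c\min(\varepsilon k,1)$ for $k\ge12M$. From any point with $k\ge-1$, one Gaussian step reaches clearance $\max(12M,k-1)$ with probability at least $c$. This proves the bound on $U_n$. ∎

We next separate the effects of the policy and the obstacle. Write $h_n=U_{n-1}+p_n-q_n$, where

$$p_n=\mathbf 1_\Omega\,[U_{n-1}(\cdot+\varepsilon b_{H-n})-U_{n-1}],\qquad q_n=\mathbf 1_{\Omega^c}U_{n-1}.$$

Iteration gives Duhamel's formula: for $1\le J\le n$,

$$U_n=P^JU_{n-J}+\sum_{j=1}^JP^j(p_{n-j+1}-q_{n-j+1}). \tag{7}$$

Lemma 2 and Gaussian tails give

$$U_n+|\nabla U_n|\le C(n+1)^{-1/2}e^{-2|k|}\qquad\text{on }\{k\le1\}. \tag{8}$$

In particular, $q_n$ is concentrated in a layer of unit width around the boundary. For $1\le j\le H$ and $|k(y)|=t$, we claim that

$$\int j^{-d/2}e^{-|y-z|^2/(4j)}e^{-|k(z)|}\,dz\le Cj^{-1/2}\big(e^{-t/4}+e^{-t^2/(32j)}\big). \tag{9}$$

Indeed, either $|k(z)|\ge t/2$ or $|y-z|\ge t/2$, so half of each exponent supplies the factor in parentheses. By (A1), the boundary inside a ball of radius $O(\sqrt j)$ is covered by boundedly many Lipschitz graphs. Hence $e^{-|k|/2}$ has integral at most $Cj^{(d-1)/2}$ over any cube of side $\sqrt j$. Summing over cubes with the remaining Gaussian weights proves (9).

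**Lemma 3.** *Uniformly in $b$ and $n\le H$, we have $\|\nabla U_n\|_\infty\le C_1/\sqrt{n+1}$.*

*Proof.* We use induction on $n$, with a small $\lambda\in(0,1/2)$ to be chosen. For $n\le1/\lambda$, use $\|\nabla U_n\|_\infty\le1$. At points with $k\le1$, use (8).

Otherwise, differentiate (7) with $J=\lfloor\min(k^2,\lambda n)\rfloor$. By Lemma 2, the first term contributes at most

$$CJ^{-1/2}\min(1,k/\sqrt n)\le C/\sqrt{\lambda n}.$$

By (8) and (9), the $q$-terms contribute at most

$$Cn^{-1/2}\sum_{j\le k^2}j^{-1}\big(e^{-k/4}+e^{-k^2/(32j)}\big)\le Cn^{-1/2}.$$

The induction hypothesis gives $|p_i|\le B\varepsilon C_1/\sqrt i$ for $i\le n$. Since $\|\nabla P^jp\|_\infty\le j^{-1/2}\|p\|_\infty$, the $p$-terms contribute at most $3B\sqrt{\lambda L}\,C_1/\sqrt n$. Choose $\lambda$ with $3B\sqrt{\lambda L}\le1/4$. A sufficiently large $C_1$ then closes the induction. ∎

### B.3 Proof of Proposition 1

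A conditioned mixture is a mixture of conditioned laws. It therefore suffices to prove the estimates uniformly for a fixed $b$. Put $n=H-1$ and $U=U_n$, and take $r_1\le\min(r_0/4,L/16,1/4)$.

**Step 1: reflection in the tangent plane.** Let $y=o+k\nu$, where $o$ is the nearest boundary point and $1\le k\le2r_1/\varepsilon$. Let $z^*$ be the reflection of $z$ in the tangent plane at $o$. Write

$$f^{\rm odd}(z)=f(z)-f(z^*),\qquad y_t=o+t\nu .$$

Then $k(y_t)=t$ for $|t|\le k$.

Take the odd part of (7) with $J=\lfloor k/\varepsilon\rfloor\le H/4$. For the indices that occur, Lemma 3 and (8) give

$$|\nabla U_i|\le C\varepsilon,\qquad |p_i|\le C\varepsilon^2,\qquad q_i(z)\le C\varepsilon e^{-2|k(z)|}.$$

We estimate the gradient of each term at $y_t$, for $0\le t\le k$.

The function $(P^JU_{n-J})^{\rm odd}$ vanishes on the tangent plane, so its gradient at $o$ is $\kappa\nu$ for some number $\kappa$. Its Hessian is $O(\varepsilon/\sqrt J)$. Its gradient at $y_t$ is therefore $\kappa\nu+O(\varepsilon\sqrt{\varepsilon k})$.

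The $p$-terms contribute $O(\varepsilon^2\sqrt J)=O(\varepsilon\sqrt{\varepsilon k})$.

**Step 2: cancellation of the boundary layer.** For each $q$-term,

$$\nabla(P^jq)^{\rm odd}(y_t)=\int[\nabla g_j(y_t-z)-\nabla g_j(y_t-z^*)]\,q(z)\,dz .$$

The bracket has norm at most

$$C|z-z^*|\,j^{-1-d/2}\sum_\pm e^{-|y_{\pm t}-z|^2/(3j)}.$$

This follows from the mean value theorem if $|z-z^*|\le\sqrt j$, and from the triangle inequality otherwise. By (5) at $o$, for either sign,

$$|z-z^*|\le2|k(z)|+C\varepsilon\big(t^2+|y_{\pm t}-z|^2\big).$$

Absorb the polynomial factors into the exponentials and apply (9). The sum of the $q$-terms is at most

$$C\varepsilon\sum_{j\le J}(1+\varepsilon t^2+\varepsilon j)\,j^{-3/2}\big(e^{-t/4}+e^{-t^2/(32j)}\big)\le C\varepsilon\Big(\frac1{1+t}+\sqrt{\varepsilon k}\Big).$$

**Step 3: the logarithmic gradient.** We have shown that

$$\nabla U^{\rm odd}(y_t)=\kappa\nu+O\Big(\frac{\varepsilon}{1+t}+\varepsilon\sqrt{\varepsilon k}\Big).$$

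Evaluate this at $t=k$, and also integrate it from $0$ to $k$, using $U^{\rm odd}(o)=0$. By (8), both $U$ and $\nabla U$ are $O(\varepsilon e^{-2k})$ at $y^*$. Hence

$$\nabla U(y)=\kappa\nu+O(\varepsilon\omega^2),\qquad U(y)=\kappa k+O(\varepsilon k\omega^2).$$

Thus $\nabla U-\nu U/k=O(\varepsilon\omega^2)$. Lemma 2 gives $U(y)\ge c\varepsilon k$, so

$$\nabla\log U(y)=\nu/k+O(\omega^2/k). \tag{10}$$

**Step 4: moments of the command.** Start a plan at $y\in\Omega$. Put $\tilde y=y+\varepsilon b_0(y)$ and $\xi=a_0+w_0$. Conditioning multiplies the law of $(a_0,w_0)$ by $h_{H-1}(\tilde y+\xi)/U(\tilde y)$.

For all $z,z'$ we have

$$|h_{H-1}(z)-h_{H-1}(z')|\le C\varepsilon(1+|z-z'|).$$

Use Lemma 3 if both points lie in $\Omega$, and Lemma 2 if one does not. With the lower bound on $U$, the density therefore equals

$$1+O\Big(\frac{1+|\xi|}{\min(1+k,1/\varepsilon)}\Big).$$

This gives the moment bounds and the second estimate in (3).

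Before conditioning, $\mathbb E[a_0\mid\xi]=A\xi$. By Gaussian integration by parts, the conditioned mean of $a_0$ is thus $A\nabla\log U(\tilde y)$. Apply (10) at $\tilde y$. Replacing $\tilde y$ by $y$ changes $\nu/k$ by $O(\varepsilon/k)$, and $\omega^2\asymp k^{-1/2}+s^{1/2}$. This proves (3). ∎

### B.4 Proof of Theorem 1

Let $Z$ be the executed increment in step units. By Proposition 1, its conditional moments are bounded. For $2\le k\le r_1/\varepsilon$ it satisfies

$$|\mathbb EZ|\le \frac Ck,\qquad \mathbb E\,\nu\cdot Z=\frac{\sigma_n^2(1+\beta_n)}{2k}+O\Big(\frac{\omega^2}k\Big),\qquad \mathbb E(\nu\cdot Z)^2=\sigma_n^2+O(\omega^2). \tag{11}$$

Here $\sigma_n^2=\nu^\top(mA+N)\nu\in[c,C]$, and $\beta_n\in[-1,1]$ is the value of $\beta$ at the nearest boundary point. The proof uses only (11), the moment bounds and (A3). By (5), the last two estimates also hold for the increment of $k$ in place of $\nu\cdot Z$.

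**Step 1: perturbed scale functions.** For a fixed $\theta\in[-1/2,1]$, define

$$\Psi_\pm(k)=\varepsilon^{-\theta}\int_{\min(\langle k\rangle,1/\varepsilon)}^{1/\varepsilon}u^{-1-\theta}\exp\!\big(\pm4[(\varepsilon u)^{1/4}-u^{-1/4}]\big)\,du .$$

The exponential lies in $[e^{-4},e^4]$. So for $s=\varepsilon k\le1$,

$$\Psi_\pm\asymp\int_{\max(s,\varepsilon)}^1u^{-1-\theta}\,du. \tag{12}$$

On $(1,1/\varepsilon)$ we have $\Psi_\pm''=\Psi_\pm'\,(-1-\theta\pm\omega)/k$. By Lemma 1 and (11), the drift of $\Psi_\pm$ is

$$-\frac{\sigma_n^2|\Psi_\pm'|}{2k}\big(\beta_n-\theta\pm\omega+O(\omega^2)\big).$$

Choose $K$ large and decrease $r_1$, so that the error term is at most $\omega/2$ on $K<k\le r_1/\varepsilon$. On this range,

$$\begin{aligned}\beta_n\ge\theta\ &\Longrightarrow\ \operatorname{drift}\Psi_+\le0,\\ \beta_n\le\theta\ &\Longrightarrow\ \operatorname{drift}\Psi_-\ge c\Delta s^{-7/4-\theta}.\end{aligned} \tag{13}$$

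Let $\bar\Psi_\pm$ be $\Psi_\pm$ times a smooth cutoff in $s$ that equals one for $s\le r_1/2$ and zero for $s\ge3r_1/4$. The same expansion gives (13) for $\bar\Psi_\pm$ when $k>K$ and $s\le r_1/4$.

For $s\ge r_1/4$, the drift of $\bar\Psi_\pm$ is $O(\Delta)$. For $s\le r_1$ this follows from Lemma 1. For $s>r_1$, a step into the support has probability $O(\varepsilon^p)$ for every $p$.

Let $\tau$ be the first time that $k\le K$. No collision occurs before $\tau$. Conversely, from $0<k\le K$, the next step collides with probability at least $c$. Indeed, the command part of $Z$ is bounded by a constant with probability at least $1/2$. Independently, $\zeta_n$ lies within distance one of a fixed large multiple of $-\nu$ with probability at least $c$. Then (5) gives a collision.

**Step 2: proof of (i).** Take $\theta=\beta_*$. Before $\tau$, the nonnegative process $\bar\Psi_+$ has drift at most $C\Delta$. By (12), its initial value is bounded uniformly in $\Delta$, and its value at $\tau$ is at least $c/\rho_\theta(\Delta)$. Optional stopping gives

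$$\mathbb P(\tau\le T/\Delta)\le C(1+T)\rho_\theta(\Delta).$$

**Step 3: proof of (ii).** Take $\theta=\beta_*$ and $\phi_n=(1-2n\Delta/T)_+$. Constants in this step may depend on $T$. We have $\phi_n^2-\phi_{n+1}^2\le C\Delta(\phi_{n+1}+\Delta)$. By (12), $\Psi_-\le Cs^{-1/4-\theta}$ and $\Delta\Psi_-\le C$.

Before $\tau$, and for $s\le r_1/4$, the drift of $\phi_n^2\bar\Psi_-$ is therefore at least

$$\Delta\big(c\phi_{n+1}^2s^{-7/4-\theta}-C\phi_{n+1}s^{-1/4-\theta}-C\big)\ge-C\Delta\,(s^{5/4-\theta}+1)\ge-C\Delta .$$

The first inequality minimizes the quadratic in $\phi_{n+1}$. For larger $s$, the drift is also at least $-C\Delta$.

Stop at $\tau$ or when $\phi_n$ vanishes. Since $\bar\Psi_-\le C/\rho_\theta(\Delta)$,

$$\frac{C}{\rho_\theta(\Delta)}\,\mathbb P\Big(\tau<\frac T{2\Delta}\Big)\ge\bar\Psi_-\big(s(x_0)/\varepsilon\big)-C .$$

The integral in (12) diverges at zero. So the right side exceeds one if $s(x_0)$ is small enough and then $\Delta$ is small enough. The last paragraph of Step 1 completes the proof.

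**Step 4: proof of (iii).** Choose $\theta\in[-1/2,0)$ and $r\le r_1$ such that $\beta_n\le\theta$ whenever $|x_n-x_*|<r$. Consider

$$\Theta_n=\Psi_-(0)-\Psi_-(k)+|x_n-x_*|^2+n\Delta\ \ge0 .$$

By (11) and (13), in this ball and before $\tau$, its drift is at most

$$\Delta\big(-cs^{-5/4}+C/s+C\big).$$

Since $s\le r$, this is nonpositive once $r$ is small.

Moreover, $\Theta_0\le Cs(x_0)^{|\theta|}+|x_0-x_*|^2$. The probability of leaving the ball or reaching time $T/2$ no later than $\tau$ is at most $\Theta_0/\min(r^2,T/2)$. For $x_0$ close to $x_*$, this is at most $1/2$. Step 1 then gives a collision with probability at least $c$. ∎

### B.5 Proof of Theorem 2

Rescale so that $A=1$. Let $k>0$ be the clearance in step units and $S_j=a_0+\dots+a_{j-1}$. We claim that both repairs add to $a_0$ a correction $u_0$ with

$$0\le u_0\le R:=\sup_{j\ge1}\frac{(-k-S_j)_+}{j}.$$

For clipping, $u_0=(-k-S_1)_+$. For least-effort projection, the optimality conditions give $u_i=\sum_{j>i}\lambda_j$, with multipliers $\lambda_j\ge0$ supported on active constraints. If all multipliers vanish, then $u_0=0$. Otherwise, let $j$ be the first index with $\lambda_j>0$. Then $u_0=\dots=u_{j-1}=-(k+S_j)/j$, which proves the claim.

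Apply the maximal inequality to the martingale $\exp(-2tS_j-2t^2j)$. It gives $\mathbb P(R>t)\le e^{-2tk}$, so

$$\mathbb Eu_0\le\frac1{2k},\qquad \mathbb Eu_0^2\le\frac1{2k^2}.$$

Also $\mathbb P(R>t)\le\sum_{j\ge1}e^{-jt^2/2}$, so all moments are bounded uniformly in $k>0$.

Consequently (11) holds with $\sigma_n^2=1+N$ and $-1\le\beta_n\le-N/(1+N)$. Steps 1 and 4 of B.4 apply. ∎

### B.6 Proof of Theorem 3

Rescale so that $A=1$, and put $\sigma^2=1+N$. For a standard Brownian motion $\mathsf B$, let $V_t=v+\mathsf B_t$ and $X_t=x+\int_0^tV_r\,dr$. Define

$$u_\ell(x,v)=\mathbb P(X_t>0\text{ for all }t\le\ell).$$

On $\{x>0\}$, this function is positive and nondecreasing in both variables. It is log-concave, because Gaussian measures are log-concave and the constraint is jointly convex (Prékopa, 1973).

We use one published asymptotic result (Groeneboom et al., 1999; see also Denisov and Wachtel, 2015b).

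*There is a smooth positive function $h$ on $\{x>0\}$ with $vh_x+\frac12h_{vv}=0$, such that $\ell^{1/4}u_\ell\to h$ pointwise as $\ell\to\infty$.*

Put $z=vx^{-1/3}$ and $F(z)=h(1,z)$. Brownian scaling gives $u_L(x,v)=u_{Lx^{-2/3}}(1,z)$ and $h=x^{1/6}F(z)$. The equation for $h$ becomes

$$F''-\tfrac23z^2F'+\tfrac13zF=0. \tag{14}$$

Write $F_\ell(z)=u_\ell(1,z)/u_\ell(1,0)$. Let $\gamma_\ell\ge0$ be the right derivative of $\log F_\ell$. By concavity, $\gamma_\ell\to\gamma:=F'/F$ locally uniformly.

**Step 1: braking during a fast approach.** We show that, uniformly over large $\ell$,

$$\log F_\ell(z)=-\big(\tfrac29+o(1)\big)|z|^3\qquad(z\to-\infty). \tag{15}$$

Start from $(1,z)$ and set $t=3/|z|<1/4$.

For the upper bound, log-concavity and convergence near $(1,0)$ give

$$u_{\ell/2}(x,v)\le u_\ell(1,0)\,e^{C(1+|x|+|v|)}.$$

By the Markov property,

$$F_\ell(z)\le\mathbb E\big[e^{C(1+|X_t|+|V_t|)};\,X_t>0\big].$$

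Since $X_t\sim\mathcal N(-2,9/|z|^3)$, we have $\mathbb P(X_t>0)\le e^{-2|z|^3/9}$. For each $\lambda\in(0,1)$, Hölder's inequality gives

$$F_\ell(z)\le C_\lambda\exp\big(C|z|-\tfrac29(1-\lambda)|z|^3\big).$$

For the lower bound, consider the path $y(r)=(1-r/t)^3+4r^2/t$ on $[0,t]$. It satisfies $y(0)=1$, $y'(0)=z$, $y'(t)=8$ and $y(r)>r$. Its energy is

$$\tfrac12\int_0^t(y'')^2\,dr=\tfrac29|z|^3+O(z^2).$$

By the Cameron–Martin formula and symmetry, the event $\sup_{r\le t}|V_r-y'(r)|\le1$ has probability at least $c\exp(-\frac29|z|^3-Cz^2)$. On this event, the path survives until $t$ and $V_t\ge7$.

With a further fixed probability, the velocity stays above one for one more time unit. By monotonicity, the remaining survival probability is then at least $u_\ell(1,0)$. This proves (15).

By concavity, $\gamma_\ell(z)$ is at least the slope of the chord from $z$ to $0.9z$. Since $\frac29(1-0.9^3)/0.1>\frac12$, there is $z_0$ such that, for all large $\ell$,

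$$\gamma_\ell(z)\ge z_-^2/2\qquad\text{for }|z|\ge z_0, \tag{16}$$

where $z_-=\max(-z,0)$. The same bound holds for $\gamma$.

**Step 2: retreat outweighs approach.** Put $G(z)=F(z)e^{-z^3/9}$. By (14),

$$G''=(z^4/9-z)\,G .$$

By (15) and log-concavity of $F$, the function $G$ tends to zero at both ends. It is convex for large $|z|$, so $G'$ tends to zero as well.

Let $Q(z)=G'(z)G(-z)+G(z)G'(-z)$. Then

$$Q'(z)=-2z\,G(z)G(-z),\qquad Q(+\infty)=0 .$$

Hence $Q>0$ on $[0,\infty)$. The derivative of $G(z)/G(-z)$ is $Q(z)/G(-z)^2$, so $G(z)>G(-z)$ for all $z>0$. It follows that, **for every $\sigma$,**

$$\int_{\mathbb R}z\,G(z)^{2/\sigma^2}\,dz>0. \tag{17}$$

**Step 3: a Lyapunov function.** Let $\chi_j$ be a smooth cutoff equal to one on $[-j,j]$ and zero outside $[-j-1,j+1]$. For $j\ge z_0$, put

$$\tilde\gamma=\chi_j\gamma+(1-\chi_j)\frac{z_-^2}2-\frac1j,\qquad \pi(z)=\exp\Big(\frac2{\sigma^2}\int_0^z\big(\tilde\gamma(r)-r^2/3\big)\,dr\Big).$$

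As $j\to\infty$, the function $\pi$ converges pointwise to $(G/G(0))^{2/\sigma^2}$. By (16) and the monotonicity of $\gamma$, it is dominated by $Ce^{-c|z|^3}$. By (17), we can fix $j$ so that

$$\bar z:=\int z\,\pi\Big/\int\pi>0 .$$

Locally uniform convergence and (16) give $\gamma_\ell\ge\tilde\gamma$ on all of $\mathbb R$ for large $\ell$. By scaling, there is $x_\circ>0$ such that

$$\partial_v^+\log u_L(x,v)\ge x^{-1/3}\tilde\gamma(z)\qquad(0<x\le x_\circ). \tag{18}$$

Define $f$ by $f(0)=0$ and

$$f'(z)=\frac2{\sigma^2\pi(z)}\int_{-\infty}^z(r-\bar z)\pi(r)\,dr\ \le0 .$$

Then

$$\tfrac{\sigma^2}2f''+(\tilde\gamma-z^2/3)f'=z-\bar z .$$

In both tails, $\pi$ decays at logarithmic rate at least $cz^2$, so $f'$ is bounded. For $r\ge z\ge j+1$, we have $r-\bar z\le r^2/z$ and $\frac{2}{3\sigma^2}r^2\pi(r)\le-\pi'(r)$. Integrating over $[z,\infty)$ gives $|f'(z)|\le3/z$.

Therefore $\Psi=-\log x+f(z)$ satisfies

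$$\Psi\ge-3\log(x^{1/3}+v_+)-C,\qquad \Psi\ge-\log x\ \text{ if }v\le0. \tag{19}$$

For any $\mu\ge x^{-1/3}\tilde\gamma(z)$ and $|e|\le B$, differentiation and $f'\le0$ give

$$\Big(v\partial_x+(\mu+e)\partial_v+\tfrac{\sigma^2}2\partial_v^2\Big)\Psi\le-\bar z\,x^{-2/3}+Cx^{-1/3}\le C. \tag{20}$$

**Step 4: the discrete planner.** Let $u^\Delta(x,v)$ be the probability that a discrete demonstration is safe, and put $\mu^\Delta=\partial_v\log u^\Delta\ge0$.

The function $u^\Delta$ is log-concave. Embedding the walk in $\mathsf B$ shows that $u^\Delta\to u_L$ pointwise on $\{x>0\}$. Here $\mathbb P(\min_{t\le L}X_t=0)=0$, because $u_L$ is continuous in $x$. By concavity of the logarithms, the convergence is locally uniform.

Comparing derivatives with chords shows that $\mu^\Delta$ is locally bounded, uniformly for small $\Delta$. With (18), it also gives

$$\mu^\Delta\ge x^{-1/3}\tilde\gamma(z)-o(1)$$

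uniformly on compact subsets of $\{0<x\le x_\circ\}$.

The first conditioned command satisfies

$$\mathbb Ee^{\lambda a_0}=e^{\lambda^2/2}\,\frac{u^\Delta(x,v+\lambda\sqrt\Delta)}{u^\Delta(x,v)}\le e^{\lambda^2/2+\lambda\sqrt\Delta\,\mu^\Delta}.$$

Thus $\mathbb Ea_0=\sqrt\Delta\,\mu^\Delta$, and the centered command is 1-sub-Gaussian. Its variance tends to one locally uniformly.

Finally, $\mu^\Delta\le C$ for all $x>0$ and $v\ge1$. Indeed, concavity gives $\mu^\Delta\le-2\log u^\Delta(x,1/2)$, and

$$u^\Delta(x,1/2)\ge\mathbb P\big(\min_{t\le L}\mathsf B_t>-1/2\big).$$

**Step 5: conclusion.** Take $M$ large and $\delta<\min(x_0,x_\circ/2,1)$. Stop the robot at time $T$, or when it leaves

$$\mathcal K=\{\delta\le x\le x_0+MT,\ |v|\le M\}.$$

It can leave only through $|v|>M$ or through $x<\delta$.

The martingale part of $v_n$ has total variance at most $\sigma^2T$. The drift of $v_n$ is at least $-B\Delta$. It is at most $C\Delta$ when $v\ge1$, and at most one on all of $\mathcal K$ for small $\Delta$. For the upper bound on $v_n$, sum from the last time that $v<1$. Doob's inequality then shows that an exit with $|v|>M$ has probability at most $C/M^2$, with $C$ independent of $\delta$.

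Multiply $\Psi$ by a smooth cutoff in $x$ that equals one for $x\le x_\circ/2$ and zero for $x\ge x_\circ$. Modify the product outside

$$\mathcal K'=\{\delta/2\le x\le x_0+MT+1,\ |v|\le M+1\}$$

so that it is smooth and compactly supported. By Taylor's formula, Step 4 and (20), its drift on $\mathcal K$ is at most $(C_M+o(1))\Delta$, where $C_M$ does not depend on $\delta$.

The exit step lands outside $\mathcal K'$ with probability $o(1)$. On $\mathcal K'$, the function is at least $-C_M$ by (19). At an exit with $x<\delta$ the velocity is negative, so there the function is at least $\log(1/\delta)$. Optional stopping gives

$$\limsup_{\Delta\to0}\mathbb P(\mathrm{Col}_T)\le\frac C{M^2}+\frac{C_M}{\log(1/\delta)} .$$

Let $\delta\to0$ and then $M\to\infty$. ∎

**Remark (scope of the assumptions).** All three theorems concern planners that use the true obstacle, without an added margin, and actuators that do not saturate. In Theorems 1 and 3, the term $e_n$ absorbs any sampler error that changes the first commanded velocity, respectively acceleration, by a bounded amount. Theorem 2 concerns velocity control only. Theorem 3 assumes disturbance-free demonstrations and gives no rate.
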